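\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thma}{Corollary 2 in \citet{MA}}
\newtheorem*{thmb}{Theorem 3 in \citet{MA}}
\newcommand{\DBN}{\operatorname{DBN}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ex}{\mathbb{E}}

\title{One Weight Matrix Suffices: Universal Approximation by Deep Belief Networks with Tied Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one Restricted Boltzmann Machine (RBM) with $n$ visible and $n$ hidden units, whose weights are fixed in advance up to a common scale, generates every strictly positive distribution on $\{0,1\}^n$ if its offsets are varied during Gibbs sampling. In other words, Deep Belief Networks (DBN) of width $n$ remain universal approximators when all layers share one weight matrix. We prove that the minimal depth of such a network is $(1+o(1))\frac{2^n}{n}$, and that a symmetric matrix attains it. For a shared $m\times n$ matrix with $n\le m=o(2^n/n)$ the minimal depth is $(1+o(1))\frac{2^{n+1}}{n+m}$, which is the parameter counting bound. The matrix need not even be designed: at width $O(n)$, a random Gaussian matrix is universal with high probability.
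\end{abstract}

\section{Introduction}

Our starting point is the construction of narrow universal approximators by \citet{LB10} and \citet{MA}. Their networks have exponentially many layers, and each layer has a weight matrix of its own. We show that one matrix is enough, and we determine how many layers are then needed. We begin with the definitions.

A Restricted Boltzmann Machine (RBM) with $n$ visible and $m$ hidden binary units has the joint distribution $p(v,h)\propto\exp(h^TWv+c^0\cdot v+c^1\cdot h)$. The entries of $W\in\mathbb R^{m\times n}$ are its {\em weights}, and those of $c^0$ and $c^1$ are its {\em offsets}, or biases. A Deep Belief Network (DBN) of depth $L$ has a visible layer $h^0$ and hidden layers $h^1,\ldots,h^L$. The two top layers form an RBM. For each $l<L$ the units of $h^l$ are independent given $h^{l+1}$, with
\begin{equation}\label{eq:layer}
P(h^l_i=1\mid h^{l+1})=\sigma\big((W_lh^{l+1})_i+c^l_i\big),\qquad \sigma(s)=\frac1{1+e^{-s}}.
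\end{equation}

The weights are {\em tied} to an $m\times n$ matrix $W$ if $W_l=W$ for odd $l$ and $W_l=W^T$ for even $l$. The even layers then have $n$ units and the odd layers have $m$. The passage from one layer to the next, which we call a {\em step}, is a step of alternating Gibbs sampling in an RBM with weights $W$. We write $\DBN_L(W)$ for the set of visible distributions obtained from all choices of the offsets $c^0,\ldots,c^L$.

Tied weights are the origin of the DBN. \citet{HOT} observed that a tied network with tied offsets is just an RBM, and their learning algorithm proceeds by untying the layers one at a time. This raises two questions. Is it necessary to untie the weights in order to obtain a universal approximator? If not, what is the minimal size of a tied universal approximator?

Universality was proved for RBMs with exponentially many hidden units \citep[see][]{LB08}, and for untied DBNs of width $n+1$ by \citet{SH}. \citet{LB10} reduced the width to $n$. These results were refined as follows (we use the numbering of the arXiv version).

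\begin{thma}
RBMs with $2^{n-1}-1$ hidden units come arbitrarily close to every distribution on $\{0,1\}^n$.
\end{thma}

\begin{thmb}
If $n=2^{b-1}+b$, the same holds for untied DBNs of width $n$ and depth $\frac{2^n}{2(n-b)}$.
\end{thmb}

Both networks have about $n2^{n-1}$ parameters, almost all of them weights. \citet{MR} lowered the size of the RBM to $O(2^n\log n/n)$ hidden units. \citet{MM} reduced the number of target-dependent parameters of deep networks to the minimum, but their remaining weights still change from layer to layer. \citet{Smirnov} showed that the network of Sutskever and Hinton represents strictly positive distributions exactly. For deterministic networks with real-valued units, \citet{Williams} proved that offsets alone can give universal approximation, with a width that grows with the target and the accuracy. A binary network of width $n$ has no such room, since each of its layers has exactly as many states as the target distribution.

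Counting parameters gives a lower bound for tied networks, even if $W$ may depend on the target. For $m\ge n$ there are $nm$ weights and at most $(L+1)(n+m)/2$ offsets. The visible distribution is a rational function of their exponentials. Hence $\bigcup_W\DBN_L(W)$ and its closure are semialgebraic sets whose dimension is at most the number of parameters. If the union is dense in the simplex, this number is at least $2^n-1$, and so
\begin{equation}\label{eq:count}
L\ \ge\ \frac{2^{n+1}}{n+m}-2n-1 .
\end{equation}

We first show that tied universal approximators of width $n$ exist (Theorem~\ref{thm:RBM}). Our main result is that they attain the bound~\eqref{eq:count} asymptotically, with a matrix that does not depend on the target (Theorem~\ref{thm:DBN}). Finally we show that random matrices are universal (Theorem~\ref{thm:random}).

\section{Results}

We call $W$ {\em universal at depth $L$} if every compact set of strictly positive distributions on $\{0,1\}^n$ is contained in $\DBN_L(\beta W)$ for all sufficiently large $\beta$.

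This implies universal approximation in the usual sense. Indeed, for given $\varepsilon\in(0,1)$ a single matrix $\beta W$ represents $(1-\varepsilon)p+\varepsilon2^{-n}$ for all distributions $p$. It therefore approximates every $p$ within Kullback--Leibler divergence $-\log(1-\varepsilon)$. The scale $\beta$ cannot be omitted: for a fixed matrix $W$, the log-odds of $v_i$ given the other visible units stay in an interval of length $\sum_j|W_{ji}|$.

\subsection{Restricted Boltzmann Machines}

The following theorem says that an RBM with $n$ hidden units reaches every distribution if its offsets may change during Gibbs sampling. Its proof supplies the basic operation for Theorem~\ref{thm:DBN}.

\begin{theorem}[An RBM which is universal through its offsets]\label{thm:RBM}
The $n\times n$ matrix with $W_{ii}=2^{n+1}$ and $W_{ij}=-W_{ji}=2^j$ for $j<i$ is universal at depth $2^n+n-1$.
\end{theorem}

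All our constructions take place in the limit $\beta\to\infty$. The {\em input} of unit $i$ in layer $l$ is $(W_lh^{l+1})_i$. A {\em program} of length $L$ assigns a threshold $\theta$ and a {\em tie probability} $q\in[0,1]$ to each unit below the top layer. It is run from the top state $h^L=0$. A unit takes the value $1$ if its input exceeds $\theta$, and the value $0$ if its input is below $\theta$. If the input equals $\theta$, the unit takes the value $1$ with probability $q$, independently of all other choices. A unit is {\em switched off} if its threshold exceeds all possible inputs.

The passage from approximation to exact representation in the next lemma is the fixed point argument of \citet{Smirnov}.

\begin{lemma}\label{lem:program}
Suppose that every strictly positive $p$ is the output distribution of a program of length $L$, whose thresholds do not depend on $p$ and whose tie probabilities depend continuously on $p$. Then $W$ is universal at depth $L$ and at all larger depths.
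\end{lemma}

\begin{proof}
Switch off the top units, taking their inputs from the layer below. Let $\gamma>0$ be a lower bound for all nonzero distances between the threshold of a unit and its possible inputs. Use the weights $\beta W$, and give each unit the offset $-\beta\theta+\lambda$, where $\lambda$ is $\sigma^{-1}(q)$ clipped to $[-\beta\gamma/2,\beta\gamma/2]$. Every activation probability then differs from that of the program by at most $e^{-\beta\gamma/2}$. The visible distribution $T_\beta(p)$ is continuous in $p$, and coupling the network with the program gives
\begin{equation}\label{eq:error}
\|T_\beta(p)-p\|_{\rm TV}\le (L+1)\max(n,m)\,e^{-\beta\gamma/2}.
\end{equation}

Given a compact set of strictly positive distributions, choose $\delta>0$ such that the closed $\delta$-ball around each of its points $p^*$, in the affine hull of the simplex, consists of strictly positive distributions. Once the right side of~\eqref{eq:error} is below $\delta$, the map $p\mapsto p^*+p-T_\beta(p)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $p$, and $T_\beta(p)=p^*$. For larger depths, add layers at the top and switch them off.
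\end{proof}

For a matrix $B$ write $\|B\|=\max_i\sum_j|B_{ij}|$. Consider
\[
W=dI+B,\qquad B\in\mathbb Z^{n\times n},\quad B^T=-B,\quad d\ge2\|B\|+2 .
\]
We regard the successive layers as the successive states $x$ of the same $n$ units. Put $u_i(x)=(Bx)_i$, and note that $u_i$ does not depend on $x_i$. The input of unit $i$ is $dx_i+u_i(x)$ in a $W$-step and $dx_i-u_i(x)$ in a $W^T$-step. With threshold $d/2$ the unit {\em holds} its value in either step.

The change of sign allows a unit to write an arbitrary conditional distribution, one value per step. The mechanism resembles the way in which an alternating field of decreasing amplitude writes a pattern in the hysteresis model of \citet{Preisach}.

\begin{lemma}\label{lem:sweep}
Let $t_1<\dots<t_s$ be values of $u_i$, and let $q_1,\ldots,q_s\in[0,1]$. In any $s+1$ consecutive steps, unit $i$ can be programmed with fixed thresholds and tie probabilities $q_k$ so that the following hold.
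\begin{enumerate}
\item If $u_i=t_k$ throughout, the unit ends in state $1$ with probability $q_k$, whatever its initial state.
\item In any step that begins with $u_i<t_1$, the unit keeps its state.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_0=t_1-\frac12$ and number the steps $k=0,\ldots,s$. In step $k$ use the threshold $t_k$ if it is a $W$-step, and $d-t_k$ if it is a $W^T$-step. For $k\ge1$ use the tie probability $q_k$; in step $0$ no tie occurs. Since $d>|u_i-t_k|$, the new value of $x_i$ is as follows:
\[
\begin{array}{l|ccc}
 & u_i<t_k & u_i=t_k & u_i>t_k\\ \hline
W\text{-step} & x_i & \text{Bernoulli}(q_k)\text{ if }x_i=0 & 1\\
W^T\text{-step} & x_i & \text{Bernoulli}(q_k)\text{ if }x_i=1 & 0
\end{array}
\]
The first column gives item 2. If $u_i=t_k$, then step $k-1$ forces the unit into exactly the state in which step $k$, being of the other type, randomizes it. The later steps leave it unchanged.
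\end{proof}

We call this operation a {\em sweep} of unit $i$ over $t_1,\ldots,t_s$.

\begin{proof}[Proof of Theorem~\ref{thm:RBM}]
The matrix has the form $dI+B$ with $d=2^{n+1}$ and $\|B\|=\max_i\,\big((n-i+1)2^i-2\big)\le2^n-2$. Start from $x=0$. For $i=1,\ldots,n$ in turn, let unit $i$ sweep while all others hold. At that time $x_j=0$ for $j>i$, so $u_i=\sum_{j<i}2^jx_j$ takes $2^{i-1}$ values and determines $x_1,\ldots,x_{i-1}$. With the tie probabilities $p(x_i=1\mid x_1,\ldots,x_{i-1})$ the output is $p$. The number of steps is $\sum_i(2^{i-1}+1)=2^n+n-1$, and Lemma~\ref{lem:program} applies.
\end{proof}

In the probability sharing of \citet{SH} and \citet{LB10}, the weights of a layer single out the state whose mass is divided. This is why those weights must change from layer to layer. In a sweep the weights only put the states in order, and the offset selects a position in this order.

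\subsection{Deep Belief Networks}

Let $L(n,m)$ be the least depth at which some $m\times n$ matrix is universal. We now use Lemma~\ref{lem:sweep} to prove the main result.

\begin{theorem}[Minimal depth of tied DBNs]\label{thm:DBN}
For $m\ge n\ge2$,
\[
\frac{2^{n+1}}{n+m}-2n-1\ \le\ L(n,m)\ \le\ \Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\frac{2^{n+1}}{n+m}+O(n),
\]
with absolute constants. For $m=n$ and all large $n$, the upper bound is attained by a symmetric matrix. For $m<n$ and $n\ge7$, no matrix is universal at any depth.
\end{theorem}

In the symmetric case all layers have the same matrix. The DBN is then a recurrent network of $n$ stochastic units, updated in parallel, with fixed connections and no hidden units.

The proof has several components. To meet the counting bound, almost all units have to sweep at the same time. But a sweep of unit $i$ overwrites $x_i$ on an entire half-space. We therefore need disjoint half-spaces which divide the cube evenly. Call $R\subseteq\{0,1\}^b$ a {\em threshold set} if there is a {\em separating vector} $g\in\mathbb Z^b$ with $g\cdot a>g\cdot a'$ for all $a\in R$ and $a'\notin R$.

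\begin{lemma}\label{lem:Gray}
For every integer $1\le\rho\le2^b$, the cube $\{0,1\}^b$ is the disjoint union of $\lceil2^b/\rho\rceil$ threshold sets of size at most $\rho$.
\end{lemma}

\begin{proof}
Let $2^c\le\rho<2^{c+1}$. Write a point as $(y,t)$, where $y\in\{0,1\}^{b-c}$ is its {\em cell} and $t$ is the integer whose binary digits are the last $c$ bits. List the cells along a Gray code, so that consecutive cells differ in one entry. Exhausting the cells in this order, give $\rho$ points to the first piece, $\rho$ points to the second, and so on. Only the last piece may be smaller.

Since $\rho\ge2^c$, a cell is shared by at most two pieces, which are consecutive. In a shared cell, give the points with larger $t$ to the piece with odd number. Since $\rho<2^{c+1}$, a piece meets at most three cells, and if it meets three it contains the middle one. Each piece thus has the form $\{(y,t):y\in Y,\ \pm t\ge s(y)\}$, where $Y$ consists of at most three consecutive cells, the $s(y)$ are integers, and the sign depends only on the piece.

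An affine function $\psi(y)$ can be prescribed freely at a vertex $y_*$ and at its neighbours. If $|Y|\le2$, take $y_*\in Y$ and put $\psi=s$ on $Y$. If $|Y|=3$, let $y_*$ be the middle cell, put $\psi(y_*)=-K$, and put $\psi=s$ on the two outer cells. In both cases put $\psi=K$ at the remaining neighbours of $y_*$. Then $\psi(y)\to\infty$ as $K\to\infty$ for every $y\notin Y$. For a large integer $K$ the piece equals $\{\pm t-\psi(y)\ge0\}$.
\end{proof}

Divide the $n$ units into a set $A$ of $b$ {\em address} units, a set $X$ of $N\ge1$ {\em working} units, and $r$ {\em spare} units $z_1,\ldots,z_r$. As in \citet{LB10} and \citet{MA}, a short address $x_A$ decides which unit acts on the state $x$. Let $R_i\subseteq\{0,1\}^A$, $i\in X$, be disjoint threshold sets with separating vectors $g_i$, where $g_i=0$ if $R_i$ is empty. We take
\[
B=\Lambda G+E,
\]
where $\Lambda>\|E\|$ is an integer and $G$, $E$ are skew-symmetric matrices of the following form.
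\begin{itemize}
\item $G_{ij}=-G_{ji}=g_i(j)$ for $i\in X$, $j\in A$. All other entries of $G$ vanish.
\item $|E_{z_k,j}|=2^k$ for $j\in X$, and $E_{z_k,j}=0$ for $j\notin X$.
\item For distinct $i,j\in A\cup X$, the number $|E_{ij}|$ is a power of two larger than $2^r$. These powers are distinct within each row, except possibly in the row of one address unit $f$.
\end{itemize}
For example, one can number the spare units first and take $|E_{ij}|=2^{i+j}$ on $A\cup X$. The function $(Ex)_i$ varies by at most $\|E\|<\Lambda$ on the cube, and a nonempty signed sum of distinct powers of two is nonzero. This gives three properties.
\begin{enumerate}
\item[(B1)] For $i\in X$, the value $u_i(x)$ determines all $x_j$ with $j\ne i$. For $i\in A\setminus\{f\}$, it determines all $x_j$ with $j\in(A\cup X)\setminus\{i\}$.
\item[(B2)] If $i\in X$, $x_A\in R_i$ and $x'_A\notin R_i$, then $u_i(x)-u_i(x')\ge\Lambda-\|E\|$.
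\item[(B3)] $u_{z_k}=2^k\sum_{j\in X}\pm x_j$ takes $N+1$ values and determines the parity of $\sum_{j\in X}x_j$.
\end{enumerate}

The next lemma contains the construction. The sets $S_j$ in it are served by the additional units of the odd layers. For $m=n$ one has $J=0$, and only items 1--3 of the proof are needed.

\begin{lemma}\label{lem:main}
Let $\{0,1\}^A$ be the disjoint union of the sets $R_i$ and of nonempty threshold sets $S_1,\ldots,S_J$. If $J>0$, assume that $R_o=\emptyset$ for some $o\in X$. Let $\mu\ge1$ be an integer and $\rho>0$ a real number with $|R_i|\le\rho$ and $|S_j|\le\mu\rho$ for all $i,j$. Then, for any $G,E$ as above and suitable $\Lambda,d$, the matrix $dI+B$ can be extended by $2\mu J$ rows to a matrix which is universal at a depth of at most
\[
\rho\,2^{n-b}+2^{n-r}+n+r(N+7).
\]
\end{lemma}

\begin{proof}
Unless stated otherwise, the $n$ main units hold and the additional units are switched off. For $0\le k\le r$ let $C_k$ be the face of $\{0,1\}^n$ on which $x_{z_{k+1}}=\dots=x_{z_r}=0$. We generate all strictly positive distributions on $C_0,C_1,\ldots,C_r=\{0,1\}^n$ in turn.

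1. {\em The face $C_0$.} The units of $A\cup X$ sweep one after another, as in the proof of Theorem~\ref{thm:RBM}, beginning with $f$ if there is such a unit. By (B1) this produces any strictly positive distribution on $C_0$ in at most $2^{n-r}+n$ steps.

2. {\em From $C_{k-1}$ to $C_k$.} Assign the direction $i$ to the addresses in $R_i$, and the direction $o$ to those in $S_1\cup\dots\cup S_J$. Join each $x\in C_k$ to its neighbour in the direction assigned to $x_A$. The two have the same address, so these edges form a perfect matching of $C_k$. There are $2^{N+k-1}$ edges for each address. Every edge changes one working bit, and so it contains exactly one point of
\[
D_k=\Big\{x\in C_k:\ x_{z_k}\equiv\sum_{j\in X}x_j \pmod 2\Big\}.
\]

By (B3), a sweep of $z_k$ with tie probabilities in $\{0,1\}$ maps $C_{k-1}$ bijectively onto $D_k$ in $N+2$ steps. This identifies the points of $C_{k-1}$ with the edges of the matching. Given a strictly positive $p_k$ on $C_k$, let $p_{k-1}$ give each point of $C_{k-1}$ the $p_k$-mass of its edge. We generate $p_{k-1}$ and sweep $z_k$. It remains to resample the state within its edge, according to the conditional distribution of $p_k$. Items 3 and 4 do this simultaneously, in at most $\rho2^{N+k-1}+5$ steps, whichever type of step comes first.

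3. {\em Addresses in the sets $R_i$.} All working units with $R_i\neq\emptyset$ sweep at the same time. Unit $i$ sweeps over the values of $u_i$ on $\{x\in C_k:x_A\in R_i\}$. By (B1) these values correspond bijectively to the $|R_i|2^{N+k-1}$ edges with address in $R_i$.

Suppose that $x_A\in R_i$. The address never changes. By (B2) and item 2 of Lemma~\ref{lem:sweep}, no other sweeping unit changes its state. Hence $u_i$ stays constant, and by item 1 of that lemma $x_i$ is resampled with the probability prescribed for its edge. This takes at most $\rho2^{N+k-1}+1$ steps.

4. {\em Addresses in the sets $S_j$.} Each set $S=S_j$ receives a {\em team} of $2\mu$ additional units. With a separating vector $g$ of $S$, define $w\in\mathbb Z^n$ by
\[
w\cdot x=2^n\,g\cdot x_A+\sum_{i\ne o}2^{i-1}x_i .
\]
This number does not depend on $x_o$ and determines all other bits. It is larger for addresses in $S$ than for addresses outside $S$. Put $\eta=2\|E\|+2$, and give unit $l$ of the team the row $2\eta w+(-1)^{l-1}\eta e_o$, where $e_o$ is the $o$-th unit vector. Let $F$ be the sum of the absolute values of all entries in the rows of all teams. It does not depend on $\Lambda$ or $d$, so we may choose
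\[
\Lambda>\|E\|+F+1,\qquad d>2(\|B\|+F+1).
\]

After waiting at most one step, the teams work in double steps, each a $W$-step followed by a $W^T$-step. Unit $o$ holds in the $W$-step. The thresholds below make a team inactive whenever the address is outside its set. Thus at most one team is active. If its state is $(h_l)$, the input of $o$ in the $W^T$-step is
\[
dx_o-u_o+\eta\,\Sigma,\qquad \Sigma=\sum_l(-1)^{l-1}h_l .
\]
Here $|u_o|\le\|E\|<\eta/2$, because $g_o=0$.

Let $t_1<t_2<\cdots$ be the values of $w\cdot x$ on $\{x\in C_k:x_A\in S\}$. They correspond to the edges with address in $S$, and their number $|S|2^{N+k-1}$ is even. In the first double step only unit $2$ of each team is used, with threshold $2\eta t_1-\frac32\eta$. It is active exactly when $x_A\in S$, and then $\Sigma=-1$. With threshold $d-\eta/2$, unit $o$ is reset to $0$ on $S_1\cup\dots\cup S_J$ and keeps its value elsewhere.

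Now cut the list $t_1,t_2,\ldots$ into consecutive blocks of length $2\mu$. The last block may be shorter, but its length is even. Each block $\tau_1<\dots<\tau_s$ takes one double step. Unit $l\le s$ of the team gets the threshold $2\eta\tau_l$, and the others are switched off. Unit $l$ is then active if $w\cdot x>\tau_l$ and inactive if $w\cdot x<\tau_l$. Unit $o$ gets the threshold $\eta/2$, so it becomes $1$ if $\Sigma=1$ and keeps its value if $\Sigma=0$. There are two cases.
\begin{itemize}
\item If $w\cdot x$ is not in the block, then none or all of the $s$ units are active. Hence $\Sigma=0$.
\item If $w\cdot x=\tau_l$, then $x_o$ is still $0$, so the input of unit $l$ equals its threshold. The units before it are active and those after it are inactive. Its two values give $\Sigma=0$ and $\Sigma=1$ in some order. Its tie probability can therefore give $x_o$ the prescribed distribution.
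\end{itemize}
The teams need at most $3+2\lceil|S|2^{N+k-1}/(2\mu)\rceil\le\rho2^{N+k-1}+5$ steps.

5. {\em Items 3 and 4 do not interfere.} If $x_A$ lies in some $R_i$, no team is active and $o$ keeps its value, so item 3 applies as stated. If $x_A$ lies in some $S_j$, the team changes the input of any main unit by at most $F$. The holding units still hold, by the choice of $d$. For a sweeping unit $i$, (B2) shows that $u_i$ is more than $F+1$ below the smallest value of its sweep, so this unit also keeps its state. Thus only $x_o$ changes and $w\cdot x$ is constant, as item 4 requires.

6. No threshold depends on the target, and all tie probabilities are continuous in it. The number of steps is at most
\[
2^{n-r}+n+\sum_{k=1}^r\big(N+7+\rho2^{N+k-1}\big).
\]
Since $N+r=n-b$, Lemma~\ref{lem:program} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DBN}]
1. The lower bound is~\eqref{eq:count}. If $m<n$, the visible distribution is a rational function of the distribution of $h^1$ and of the exponentials of $W$ and $c^0$. These are at most $2^{n-1}-1+n^2$ parameters, which is less than $2^n-1$ for $n\ge7$.

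For the upper bound, note that a matrix can be padded with zero rows.

2. Let $m>n^2$. Apply Lemma~\ref{lem:main} with $b=0$, $X=\{o\}$ and $r=n-1$. Take $J=1$, with $S_1$ the one-point address space, $\mu=\lfloor(m-n)/2\rfloor$ and $\rho=1/\mu$. The depth is at most $2^n/\mu+9n$. The claim follows from $(n+m)/(2\mu)=1+O(1/n)$.

3. Let $n\le m\le n^2$. By Theorem~\ref{thm:RBM} we may assume that $n$ is large. Put $b=r=\lceil3\log_2n\rceil$, $N=n-2b$, $\mu=1$ and
\[
Q=N-1+\Big\lfloor\frac{m-n}2\Big\rfloor=\frac{n+m}2-O(\log n),\qquad \rho=\Big\lceil\frac{2^b}Q\Big\rceil .
\]
Lemma~\ref{lem:Gray} divides the address cube into at most $Q$ threshold sets of size at most $\rho$. Give up to $N-1$ of them to the working units other than $o$. The rest, at most $\lfloor(m-n)/2\rfloor$ in number, are the $S_j$. By Lemma~\ref{lem:main} the depth is at most
\[
2^n\Big(\frac1Q+\frac2{n^3}\Big)+O(n\log n)=\Big(1+O\Big(\frac{\log n}n\Big)\Big)\frac{2^{n+1}}{n+m}.
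\]

4. Let $m=n$ be large. Choose $b$ and $r$ between $3\log_2n$ and $3\log_2n+2$, such that $b$ is odd and $N=n-b-r$ is even. Let $\iota$ be an involution of the units which preserves $A$ and $X$, and whose fixed points are the spare units and one address unit $f$. We arrange that
\begin{equation}\label{eq:anti}
B_{\iota i,\iota j}=-B_{ij}\qquad\text{for all }i,j .
\end{equation}

Put $\rho=\lceil2^b/N\rceil$. By Lemma~\ref{lem:Gray} the half cube $\{a:a_f=1\}$ splits into at most $N/2$ threshold sets of size at most $\rho$. A large coefficient of $a_f$ shows that they are threshold sets of the whole address cube. Choose one working unit $i$ from each $\iota$-pair, and use these sets, or the empty set, as the $R_i$. For the partners put
\[
R_{\iota i}=\{a^*:a\in R_i\},\qquad a^*_j=1-a_{\iota j},\qquad g_{\iota i}(\iota j)=-g_i(j).
\]
Since $g_{\iota i}\cdot a^*=g_i\cdot a-\sum_jg_i(j)$, the vector $g_{\iota i}$ separates $R_{\iota i}$. The map $a\mapsto a^*$ exchanges the two halves of the cube, so the sets $R_i$, $i\in X$, partition it. The matrix $G$ satisfies~\eqref{eq:anti}.

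For $E$, choose the signs so that $E_{z_k,\iota j}=-E_{z_k,j}$. For each $\iota$-orbit of two-element subsets of $A\cup X$, choose a representative $\{i,j\}$ and its own power of two $e>2^r$, and put
\[
E_{ij}=E_{\iota j,\iota i}=e,\qquad E_{ji}=E_{\iota i,\iota j}=-e .
\]
This is consistent, because $\iota$ does not fix both $i$ and $j$. If $i\ne f$ and $\{\iota i,\iota j\}=\{i,j'\}$, then $j=\iota i=j'$. So the powers in row $i$ are distinct, as required.

Lemma~\ref{lem:main} with $J=0$ shows that $dI+B$ is universal at depth $(1+O(\log n/n))2^n/n$. Let $\Pi$ be the permutation matrix of $\iota$, and put $W=\Pi(dI+B)$. This only renumbers the units of the odd layers, so $W$ is universal at the same depth. By~\eqref{eq:anti} we have $\Pi B\Pi=-B$, and hence $W^T=(dI-B)\Pi=\Pi(dI+B)=W$.
\end{proof}

The parity step in Lemma~\ref{lem:main} is what makes width $n$ sufficient. Before resampling, different addresses need an unused bit in different positions. The set $D_k$ provides all of these at once, because it contains exactly one end of every edge of $C_k$ in every working direction.

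\subsection{Random Weights}

The matrices above are carefully designed. With somewhat wider layers, almost any matrix will do.

\begin{theorem}[Random matrices which are universal]\label{thm:random}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a $C$ such that the following holds for all large $n$ and all $m\ge Cn$. With probability at least $1-2^{-n}$, an $m\times m$ matrix of independent standard Gaussian entries is universal for the first $n$ units of the bottom layer, at a depth of at most $2^{(1+\varepsilon)n}$.
\item[(b)] There is a $C$ such that the following holds for all $m\ge Cn^4$. With probability at least $1-2^{-n}$, an $m\times n$ matrix of independent uniform signs is universal at depth $2^{n+1}-2$. Moreover, for $0<\varepsilon<1$ the scale $\beta=4\ln(2^{n+1}m/\varepsilon)$ suffices for total variation error $\varepsilon$ on every strictly positive target.
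\end{enumerate}
\end{theorem}

In (a) universality refers to the marginal on the $n$ designated units. Lemma~\ref{lem:program} holds for this marginal with the same proof. The idea of (a) is that random threshold layers amplify small differences, an effect studied by \citet{Amari}. One random bit is therefore enough to split a trajectory into two distant ones.

Besides the bounds of Chernoff and Hoeffding we use two standard facts. First, the largest singular value of a standard Gaussian $\nu\times\nu$ matrix exceeds $3\sqrt\nu$ with probability at most $e^{-\nu/2}$ \citep{DS}. Second, for a centred Gaussian vector with unit variances, the probability that all entries are nonpositive does not decrease when the covariances are increased \citep{Slepian}.

\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
Assume $\varepsilon\le1$. Put $M=\lceil2^{(1+\varepsilon/2)n}\rceil\le4^n$ and $\delta=11200^{-2}$. Fix $\varrho\in(0,\frac12)$ so small that $a=\sqrt{\varrho/(1-\varrho)}$ satisfies $e^{8a}\le2^{\varepsilon/4}$. Let
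\[
\zeta=\min\Big\{c-\tfrac2\pi\arcsin c:\ \varrho\le c\le1-2\delta\Big\}>0,\qquad k=\lceil1/\zeta\rceil,\qquad \nu=C_1n,
\]
where $C_1$ is a large integer depending on $\varepsilon$. Reserve disjoint groups $V_0,\ldots,V_k$ of $\nu$ units in the even layers, avoiding the $n$ output units. Reserve disjoint groups $H_0,\ldots,H_k$ of $\nu$ units in the odd layers. This is possible with $C=(k+1)C_1+1$. In each layer one group is used, and all other units are switched off. We write the state of a group as $x\in\{\pm1\}^\nu$, which only changes the thresholds by an affine transformation.

1. {\em Distances grow.} Let $U$ be the block of $W$ between $V_0$ and $H_0$. Except with probability $e^{-\nu/2}+2\cdot0.6^\nu$, both $U$ and $U^T$ have the following properties, which we state for $U$.
\begin{itemize}
\item For each $x\in\{\pm1\}^\nu$, at least $3\nu/4$ entries of $Ux$ have absolute value at most $6\sqrt\nu$.
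\item For each nonzero $y\in\{0,\pm1\}^\nu$, at least $\nu/2$ entries of $Uy$ have absolute value at least $\|y\|_2/100$.
\item The first entry of $Ux$ determines $x\in\{\pm1\}^\nu$.
\end{itemize}
The first follows from $\|Ux\|_2\le3\nu$. The second fails with probability at most $3^\nu2^\nu100^{-\nu/2}=0.6^\nu$. The third holds almost surely.

Fix such a $U$, and draw the thresholds of one step independently and uniformly from $[-7\sqrt\nu,7\sqrt\nu]$. Let $x,x'$ have Hamming distance $D\ge1$. For at least $\nu/4$ units, the input from $x$ lies in $[-6\sqrt\nu,6\sqrt\nu]$ and the two inputs differ by at least $\sqrt D/50$. Each such unit separates $x$ from $x'$ with probability at least $\sqrt{D/\nu}/700$. The distance $D'$ of the images thus has mean at least $4\sqrt{\delta\nu D}$, and Chernoff's bound gives
\[
P\big(D'<2\min(D,\delta\nu)\big)\le P\big(D'<2\sqrt{\delta\nu D}\big)\le e^{-\sqrt{\delta\nu D}/2}.
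\]
Consider at most $M$ distinct states, with at most one pair closer than $\delta\nu$. For large $C_1$ we have $M^2e^{-\delta\nu/2}+e^{-\sqrt{\delta\nu}/2}<1$. Hence there are thresholds, producing no ties, under which every distance $D$ among these states becomes at least $2\min(D,\delta\nu)$.

2. {\em Splitting.} Call a set of states {\em separated} if its pairwise distances are at least $\delta\nu$. Suppose that the states which the program can currently occupy form a separated set with fewer than $M$ elements. Choose thresholds as in item 1, and then move the threshold of the first unit to the input that it receives from one of these states. Only this state causes a tie, and it has two images at distance $1$. All other distances are at least $2\delta\nu-1\ge\delta\nu$. After $\lceil\log_2\nu\rceil$ further steps as in item 1, the set is separated again and has one more element.

Start from the top state in $V_0$, split $M-1$ times, and add one step if necessary to end in $H_0$. We obtain a separated set of $M$ states, which we choose as a function of $U$ alone. The runs of the program form a binary tree with these states as leaves, and each branching has its own tie probability. So every strictly positive distribution on the leaves can be generated, with tie probabilities depending continuously on it.

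3. {\em Decorrelation.} Send the leaves through $V_1,H_1,\ldots,V_k,H_k$ by the maps $x\mapsto\sgn(U'x)$, where $U'$ is the block of $W$ or $W^T$ for the step in question. These $2k$ blocks are independent of each other and of $U$. Two states with correlation $c=x\cdot x'/\nu$ have images with expected correlation $\frac2\pi\arcsin c$. By Hoeffding's bound, except with probability $2kM^2e^{-\zeta^2\nu/8}$, no correlation at any stage exceeds its conditional expectation by more than $\zeta/2$.

An upper bound $c\in[\varrho,1-2\delta]$ for all correlations then improves to $c-\zeta/2$ in one step. The initial correlations are at most $1-2\delta$. So in $H_k$ they are all at most $\varrho$.

4. {\em Every output is reached.} The output units compute $\sgn(g_i\cdot x)$, $i=1,\ldots,n$, where the $g_i$ are standard Gaussian vectors independent of everything used so far. We bound the probability that no leaf produces a given output. By symmetry we may take the output $(1,\ldots,1)$.

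Conditionally on all rows but the $i$-th, this is the event that $g_i\cdot x\le0$ for all $x$ in a certain subset of the leaves. By Slepian's inequality, its probability does not decrease if $(g_i\cdot x/\sqrt\nu)_x$ is replaced by $(\sqrt\varrho\,Z_i+\sqrt{1-\varrho}\,Z_{i,x})_x$, with new independent standard Gaussian variables. Replacing the rows one after another bounds the probability by
\[
\Ex\Big(1-\prod_{i=1}^n\Phi(aZ_i)\Big)^M,
\]
where $\Phi$ is the standard normal distribution function.

We have $\ln\Phi(s)\ge-\ln2-|s|-s^2/2$, since $0<(\ln\Phi)'(0)<1$ and $(\ln\Phi)''\ge-1$. Except with probability $e^{-2n}$ we have $\sum_iZ_i^2\le9n$. In that case the product is at least $2^{-n}e^{-8an}\ge2^{-(1+\varepsilon/4)n}$. Hence some output is missed with probability at most $2^n\big(e^{-2n}+\exp(-2^{\varepsilon n/4})\big)$.

5. For large $C_1$ and $n$ the exceptional probabilities add up to less than $2^{-n}$. Given $p$, divide the mass $p(v)$ equally among the leaves with output $v$, and generate this distribution on the leaves. The program has length at most $M(2+\log_2\nu)+2k+2\le2^{(1+\varepsilon)n}$. Lemma~\ref{lem:program} applies.
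\end{proof}

For (b) we use the offsets to select a subnetwork, as \citet{Williams} do in the deterministic setting.

\begin{proof}[Proof of Theorem~\ref{thm:random}(b)]
Write visible states as $x\in\{\pm1\}^n$. Fix a state $y$ and a direction $i$. Keep each hidden unit independently with probability
\[
\varphi(g)=\frac12-\frac{y_ig_i}{4n}\sum_{l\ne i}y_lg_l,
\]
where $g$ is its row, and switch it off otherwise. A unit that is kept is made active exactly when $g\cdot x>0$. In the following step, visible unit $k$ receives an integer input $I_k(x)$. Over the choice of the matrix and of the kept units, this is a sum of $m$ independent terms in $[-1,1]$. Since $\varphi$ is even, $\Ex I_k(x)=\frac m2\Ex[\varphi(g)g_k\sgn(g\cdot x)]$, with $\sgn0=0$.

Let $\alpha=\Ex|g_1+\dots+g_n|/n\ge1/\sqrt{3n}$. Then $\Ex[g_k\sgn(g\cdot x)]=\alpha x_k$. As $\sgn(g\cdot x)$ is monotone in each $g_l$, its correlation with any nonempty product of distinct entries of $g$ is at most $\alpha$ in absolute value. Therefore
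\[
x_k\,\Ex I_k(x)\ge\frac{m\alpha}8\quad(k\ne i),\qquad
y_i\,\Ex I_i(x)=\frac{m\alpha}2\Big(\frac{x_iy_i}2-\frac1{4n}\sum_{l\ne i}x_ly_l\Big).
\]
The second formula gives $x_i\,\Ex\big(I_i(x)-I_i(y)\big)\ge m\alpha/(4n)$ for all $x\ne y$.

By Hoeffding's bound, all inputs deviate from their means by less than $m\alpha/(8n)$, for all $y,i,x,k$, except with probability $2n^24^n\exp(-m/(384n^3))$. This is at most $2^{-n}$ for large $C$. Now give the visible units $k\ne i$ the threshold $0$, and give unit $i$ the threshold $I_i(y)$. The two steps then fix every $x\ne y$, and they flip the $i$-th bit of $y$ with any prescribed probability.

This is a sharing step in the sense of \citet{LB10}. Follow a Gray code that begins at the top state. At each state $y$ leave the mass $p(y)$ and pass on the rest. This generates $p$ in $2(2^n-1)$ steps. All inputs are integers and all thresholds can be taken in $\frac12\mathbb Z$. Lemma~\ref{lem:program} and~\eqref{eq:error}, with $\gamma=\frac12$, give both claims.
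\end{proof}

\section{Conclusion}

The weights of a DBN need not be untied, nor adapted to the target, for universal approximation. At width $n$, one symmetric matrix and $(1+o(1))2^n/n$ layers represent every strictly positive distribution, and tied networks cannot do with asymptotically fewer layers. The network is about twice as deep as that of \citet{MA}, but it has $(1+o(1))2^n$ parameters in all, in place of about $n2^{n-1}$. Only $n^2$ of them are weights.

Read as a statement about RBMs, Theorem~\ref{thm:DBN} gives the exchange rate between hidden units and sampling time. For $n\le m=o(2^n/n)$, the number of units times the least number of full Gibbs iterations needed for universality is $(1+o(1))2^n$.

The matrices of optimal depth have entries that are at least exponentially large in $n$. Theorem~\ref{thm:random}(b) avoids this at polynomial width, and we do not know whether it can be avoided at width $n$. We also do not know whether random matrices of linear width are universal at depth $O(2^n/n)$. Finally, our results concern representation. Whether a learning rule can find suitable offsets is a separate question.

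\end{document}
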